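# Characterizing the Bias of Spherical Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spherical PCA recovers the ordinary principal components of an elliptical distribution. Its kernel version is used as a robust estimator of the components of Kernel PCA. This paper asks whether it targets these components when there are no outliers. For the RBF kernel it does not: at every bandwidth and every distribution with a density, the two methods have no component and no finite dimensional principal subspace in common. For any continuous characteristic kernel and a connected support, the methods agree only if the feature vectors already lie on a sphere around their spatial median. Reweighting methods meet a similar obstacle, because a single kernel principal component identifies the distribution. For kernels obeying a Weyl law we derive the limiting distribution of the overlaps between the two sets of components. With a Matérn kernel and normal data, the average squared correlation between corresponding scores tends to zero.

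*Keywords:* Fisher consistency, spatial sign covariance operator, characteristic kernel, robust statistics, Weyl law.

## 1 Introduction

Spherical PCA (Locantore et al., 1999) protects principal components against outliers by moving all observations to the unit sphere around their spatial median. Debruyne, Hubert and Van Horebeek (2008) showed that this can be done in a kernel induced feature space. They obtained a robust counterpart of Kernel PCA (KPCA, Schölkopf et al., 1998), called Spherical KPCA. They also built a diagnostic from it, by substituting the spherical score functions for the classical eigenfunctions in the influence function of KPCA.

For linear PCA such a substitution is justified by Fisher consistency. Marden (1999) proved that spherical and classical population components coincide under symmetry conditions. Gervini (2008) extended this to functional data with a finite Karhunen–Loève expansion, and Boente et al. (2014) to elliptical distributions in a Hilbert space. Leyder et al. (2023) treat more general radial transformations at elliptical distributions. For a kernel method, however, these conditions concern the feature vector rather than the input. Feature vectors typically lie on a curved set, and they need not be symmetric even when the input is normal.

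The present paper asks when Spherical KPCA estimates the components of KPCA, and how far it is from them otherwise. We are not aware of an earlier treatment of this question for nonlinear kernels. The answer has three parts.

- Section 3.1 describes all components that the two methods can share when the kernel is characteristic. For the RBF kernel and a distribution with a density there are none. Thus the conclusion of Marden's theorem fails in feature space, and not just its hypothesis.
- Section 3.2 shows that, among distributions with a density and a connected support, one RBF principal component determines the distribution. Hence no nontrivial reweighting of such a distribution preserves a component.
- Section 4 measures the bias when the eigenvalues obey a Weyl law. The $k$th spherical component is spread over classical components whose indices are of order $k$, according to an explicit law. This gives the exact asymptotic fraction of the principal subspace that is lost, and the exact inflation of the reconstruction error.

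The closest work in feature space is by Santoro et al. (2025). They relate the covariance operators of two distributions through a multiplication operator, and deduce that the associated Gaussian measures are singular. Passing from operators to functions on the input space is also our first step. Their result does not decide whether eigenfunctions are shared, since singular Gaussian measures can have identical eigenfunctions.

Section 5 works out the bias for the Matérn, Brownian, RBF and quadratic kernels.

## 2 Classical and Spherical KPCA

Let $\mathcal X$ be a separable metric space and $K$ a continuous kernel on it, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=K(x,\cdot)$. Let $X$ have a non-atomic distribution $P$ with $\mathbb E K(X,X)<\infty$.

**Definition 1** *The kernel is* characteristic *if $\int\Phi\,d\mu\ne0$ for every nonzero finite signed measure $\mu$ with $\mu(\mathcal X)=0$ and $\int\|\Phi\|\,d|\mu|<\infty$.*

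For bounded kernels this is the usual notion. It holds for the RBF kernel $e^{-\|x-y\|^2/\sigma^2}$ and for the Matérn kernels (Sriperumbudur et al., 2010). Except in Section 5.4, all kernels below are characteristic.

In that case $\Phi$ is injective and no three feature vectors are collinear. So $J(h)=\mathbb E\|\Phi(X)-h\|$ is strictly convex, coercive and differentiable. Its minimizer $\theta$ is the spatial median. Define the *radius* and the *spatial sign* by
$$r(x)=\|\Phi(x)-\theta\|,\qquad u(x)=\frac{\Phi(x)-\theta}{r(x)} .$$
We omit the argument $X$ in expectations. The median is characterized by $\mathbb Eu=0$. We assume that $\mathbb E(1/r)<\infty$, so that
$$\theta=\mathbb E(\Phi/r)\,/\,\mathbb E(1/r). \tag{1}$$
For normalized kernels this assumption is automatic.

**Lemma 1** *If $K(x,x)=1$ for all $x$, then $\|\theta\|<1$, and therefore $0<1-\|\theta\|\le r\le2$.*

**Proof**

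If $\|h\|\ge1$, then $h(x)<\|h\|^2$ unless $\Phi(x)=h$. The derivative of $s\mapsto J(sh)$ at $s=1$ equals $\mathbb E[(\|h\|^2-h(X))/\|\Phi(X)-h\|]$, which is positive. Hence shrinking $h$ lowers $J$. □

The two methods diagonalize the trace class operators
$$C=\mathbb E[(\Phi-\mathbb E\Phi)\otimes(\Phi-\mathbb E\Phi)],\qquad S=\mathbb E[u\otimes u].$$
With a strongly consistent estimate of $\theta$, the sample version of $S$ converges to $S$ (Boente et al., 2019, Theorem 3.1). A difference between the eigenfunctions of $C$ and $S$ is therefore an asymptotic bias.

To $h\in\mathcal H$ we attach its centered score $f=h-\mathbb Eh$ and its sphered score $g=\langle u,h\rangle$. With $a=\mathbb Eh-\langle\theta,h\rangle$ they satisfy
$$\mathbb Ef=\mathbb Eg=0,\qquad rg=f+a,\qquad \langle Ch,h\rangle=\mathbb Ef^2,\qquad\langle Sh,h\rangle=\mathbb Eg^2 . \tag{2}$$
The following observation will be used several times.

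($*$) *If $\mathbb Ek=0$ and $vk$ is a.s. constant for an a.s. positive function $v$, then $k=0$ a.s.*

Indeed, such a $k$ cannot change sign. By (2) and ($*$), $f=0$ a.s. if and only if $g=0$ a.s. Thus $C$ and $S$ have the same null space, consisting of the a.s. constant functions. Let $\mathcal H_P$ be its orthogonal complement.

The *classical components* $e_1,e_2,\dots$ and the *spherical components* $e_1^*,e_2^*,\dots$ are orthonormal eigenbases of $\mathcal H_P$ for $C$ and $S$. Their eigenvalues $\lambda_k$ and $\lambda_k^*$ are arranged in decreasing order. All results hold for any choice of bases in case of ties.

**Definition 2** *A* common subspace *is a nonzero finite dimensional subspace of $\mathcal H_P$ that is invariant under both $C$ and $S$. Spherical KPCA is* Fisher consistent *at $P$ if $\mathcal H_P$ has an orthonormal basis of eigenfunctions of both operators.*

Both requirements are weak, since they ignore the eigenvalues and the order of the components. If there is no common subspace, then $e_k^*\neq\pm e_j$ for all $j,k$, and no finite nonempty set of spherical components spans the same space as a set of classical ones.

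## 3 Characterizing common components

### 3.1 Sphering

The generalized eigenvalue problem for $C$ and $S$ reduces to a pointwise equation, in which the kernel appears only through the radius.

**Theorem 1** *Let $h\in\mathcal H$ have centered score $f$, and let $\rho>0$. Then*
$$Ch=\rho^2Sh\quad\Longleftrightarrow\quad (r-\rho)f\ \text{ is a.s. constant.}$$
*Every common subspace has a basis of functions with this property, each with its own $\rho$.*

**Proof**

Let $b=\mathbb E(g/r)/\mathbb E(1/r)$ and $q=(g-b)/r$, so that $\mathbb Eq=0$. Since $g$ is bounded and $\|\Phi\|\le r+\|\theta\|$, both $q$ and $q\Phi$ are integrable. From $\mathbb Eu=0$ we obtain
$$Sh=\mathbb E[(g-b)u]=\mathbb E[q(\Phi-\theta)]=\mathbb E[q\Phi].$$
Also $Ch=\mathbb E[f\Phi]$. The kernel is characteristic, so $Ch=\rho^2Sh$ is equivalent to $f=\rho^2q$ a.s.

Suppose that $f=\rho^2q$. Then $rf=\rho^2(g-b)$. Together with $rg=f+a$ this gives
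$$(r+\rho)(f-\rho g)=-\rho^2b-\rho a .$$
By ($*$) we have $f=\rho g$. Hence $(r-\rho)f=\rho(rg-f)=\rho a$.

Conversely, suppose that $(r-\rho)f=c$. Then $r(g-f/\rho)=a-c/\rho$, so $g=f/\rho$ by ($*$). Next,
$$r(q-g/\rho)=g-b-(f+a)/\rho=-b-a/\rho .$$
Applying ($*$) once more gives $q=g/\rho=f/\rho^2$.

Finally, $C$ and $S$ restrict to positive definite operators on a common subspace. There $S^{-1}C$ is diagonalizable with positive eigenvalues, which proves the last statement. □

For a diagonal matrix compressed to a hyperplane, the equation $(r-\rho)f=c$ is the familiar eigenvector equation (Golub, 1973). It has many solutions in that discrete setting, because $f=c/(r-\rho)$ can jump across its pole. Continuity of the score rules this out on a connected set.

Call a kernel on $\mathbb R^d$ *analytic* if $x\mapsto K(x,x)$ and all functions in $\mathcal H$ are real analytic. The RBF kernel is analytic, since its functions are a Gaussian times an everywhere convergent power series.

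**Theorem 2**

*(a) Suppose that $P$ has a connected support. Then Spherical KPCA is Fisher consistent at $P$ if and only if $r$ is a.s. constant. If the distribution of $r(X)$ has no atoms, there is no common subspace.*

*(b) Suppose that $K$ is analytic, $P$ has a Lebesgue density and $r$ is not constant on $\mathbb R^d$. Then there is no common subspace.*

*(c) For the RBF kernel with any bandwidth, and any $P$ with a Lebesgue density, there is no common subspace.*

**Proof**

By Theorem 1, a common subspace contains a function whose centered score satisfies $(r-\rho)f=c$ a.s. and is not a.s. zero. This score takes both signs on the support of $P$.

(a) By continuity the identity holds on the whole support. The support is connected, so it contains a zero of $f$, and $c=0$. Thus $f$ vanishes a.s. outside $\{r=\rho\}$. This set must have positive probability, which proves the second statement.

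Under Fisher consistency the same argument applies to every element $h$ of a common eigenbasis. With $k=r-\mathbb Er$ we find
$$\langle\mathbb E[k\Phi],h\rangle=\mathbb E[kf]=(\rho-\mathbb Er)\,\mathbb Ef=0 .$$
The vector $\mathbb E[k\Phi]$ is also orthogonal to the a.s. constant functions. So it vanishes, and $k=0$ a.s. by Definition 1. Conversely, if $r$ is a.s. constant, then $\theta=\mathbb E\Phi$ by (1) and $S=C/r^2$.

(b) The function $r^2=K(x,x)-2\theta(x)+\|\theta\|^2$ is analytic. The identity $r^2f^2=(c+\rho f)^2$ holds on a set of positive Lebesgue measure, hence on all of $\mathbb R^d$. Evaluating it at a zero of $f$ gives $c=0$. Then $(r^2-\rho^2)f^2\equiv0$, and analyticity forces $r\equiv\rho$. This is a contradiction.

(c) By (1) the function $\theta$ is positive and tends to zero at infinity. So $r$ is not constant, and (b) applies. □

By part (a), sphering is Fisher consistent only when it amounts to a rescaling of the data. This does happen, for instance for the RBF kernel and the uniform distribution on a circle in the plane. The density assumption in (c) therefore cannot simply be omitted.

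Unbounded kernels are covered as well. The exponential kernel $e^{x^ty/\sigma^2}$ is analytic, and it is characteristic by uniqueness of Laplace transforms. Its radius tends to infinity with $\|x\|$. The radius is also nowhere zero: if $\theta=\Phi(x_0)$, the function $h(x)=\|x-x_0\|^2$, which lies in $\mathcal H$, would give $\langle\mathbb Eu,h\rangle>0$. Hence $\mathbb E(1/r)<\infty$ and (b) applies.

### 3.2 Reweighting

Other robust methods apply ordinary KPCA to a reweighted distribution $dQ\propto v\,dP$, for instance that of Huang et al. (2009). It is known that the full uncentered covariance operator of a universal kernel determines the distribution (Bach, 2023). The next theorem shows that much less is needed. We write $C_P$ and $C_Q$ for the two centered operators.

**Theorem 3** *Let $P$ have a connected support, and let $Q$ be a distribution with $\mathbb E_QK(X,X)<\infty$. Suppose that a nonzero finite dimensional space $V$ is spanned by classical components of $P$ and also by classical components of $Q$. Then there are a nonzero $h\in V$ and $\tau>0$ such that $P=\tau Q$ outside the set $\{h=\mathbb E_Ph\}$. If $K$ is analytic and both distributions have densities, then $P=Q$.*

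**Proof**

As in Theorem 1, there are a nonzero $h\in V$ and $\tau>0$ with $C_Ph=\tau C_Qh$. Let $a=\mathbb E_Ph$ and $b=\mathbb E_Qh$. Definition 1 yields
$$(h-a)\,dP=\tau(h-b)\,dQ .$$
On the open set where $h$ lies strictly between $a$ and $b$, the two sides have opposite signs. This set is therefore $P$-null. But $h$ maps the support of $P$ onto an interval with $a$ in its interior, so the set meets the support unless $a=b$. Hence $a=b$, and we can divide by $h-a$. In the analytic case $\{h=a\}$ is Lebesgue null, so $P=\tau Q$ and $\tau=1$. □

Thus, for the RBF kernel and a density with connected support, a weight that preserves even one component is a.s. constant. Connectedness matters here. If a component $h$ stays away from its mean $a$, then every weight $(h-a)/(h-b)$ with $b$ close to $a$ preserves it.

## 4 Quantifying the bias

### 4.1 The law of the overlaps

Theorem 2 does not say how different the components are. We now study the overlaps $\langle e_j,e_k^*\rangle^2$. Related overlaps between two eigenbases occur in the study of distribution shift (Canatar et al., 2021).

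For a bounded weight $v\ge0$ let $T_v=\mathbb E[v\,\Phi\otimes\Phi]$. Write $n(t,T)$ for the number of eigenvalues of $T$ above $t$.

**Definition 3** *The pair $(K,P)$ obeys a* Weyl law *with exponent $\gamma\in(0,1)$ and probability measure $\nu$ if, for some $c_0>0$ and all bounded continuous $v\ge0$,*
$$\lim_{t\downarrow0}t^\gamma n(t,T_v)=c_0\int v^\gamma d\nu. \tag{3}$$

Section 5.1 verifies this for Matérn kernels. In this section we assume a Weyl law, and we assume bounds $0<r_-\le r\le r_+<\infty$ such as those of Lemma 1. Put
$$w=r^{-2},\qquad\Gamma=\int w^\gamma d\nu,\qquad z=w^\gamma/\Gamma .$$

**Theorem 4** *Let $M_N$ be the measure on $(0,\infty)^2$ with mass $\langle e_j,e_k^*\rangle^2/N$ at $(j/N,k/N)$ for all $j,k\geq 1$. Let $M$ be the image of $\nu(dx)\,d\xi$ on $\mathcal X\times(0,\infty)$ under the map $(x,\xi)\mapsto(\xi,\xi/z(x))$. Then*
$$\int G\,dM_N\to\int G\,dM\qquad(N\to\infty)$$
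*for every bounded measurable $G$ that has bounded support and is $M$-a.e. continuous.*

In words, the $k$th spherical component is on average distributed over the classical components with indices $j\approx k\,z(x)$, as $x$ ranges over the input space.

This is a limit theorem of Szegő type (Kac et al., 1953), and for smooth coefficients its form is the one suggested by pseudodifferential calculus. The proof below needs no smoothness beyond continuity. It derives the joint behavior of two operators from the eigenvalue counts (3) alone, using the determinant formula for Gaussian mutual information.

**Proof**

*Step 1: notation.* Since $T_v$ increases with $v$, approximation from above and below extends (3) to bounded $\nu$-a.e. continuous weights. All weights below are of this kind.

Set $t=(c_0/N)^{1/\gamma}$ and $m(dy)=\gamma y^{-\gamma-1}dy$ on $(0,\infty)$. By (3), $n(yt,T_v)/N$ converges to $y^{-\gamma}\int v^\gamma d\nu$ and is bounded by a constant times $y^{-\gamma}$. Let $F$ be continuously differentiable on $[0,\infty)$, with $F(0)=0$ and $(1+y)F'(y)$ bounded. Dominated convergence gives
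$$\frac1N\operatorname{tr}F(T_v/t)=\frac1N\int_0^\infty F'(y)\,n(yt,T_v)\,dy\ \to\ \int v^\gamma d\nu\int F\,dm. \tag{4}$$

Let $\psi(y)=y/(1+y)$ and $R_v=\psi(T_v/t)$. Then $0\le R_v\le1$, and $R_v$ increases with $v$ because inversion reverses the operator order. Define $\|A\|_N^2=\operatorname{tr}(A^*A)/N$, and write $A\approx B$ when $\|A-B\|_N\to0$. By (4), $\|R_v\|_N$ stays bounded.

*Step 2: disjoint weights.* Suppose that $vv'=0$. Then $(v+v')^\gamma=v^\gamma+v'^\gamma$, so the limit in (4) is additive. With $A=T_v/t$ and $B=T_{v'}/t$ we have
$$(1+A)^{-1}(1+A+B)(1+B)^{-1}=1-R_vR_{v'} .$$
The eigenvalues of $R_vR_{v'}$ lie in $[0,1)$. Taking Fredholm determinants and using (4),
$$\begin{aligned}\operatorname{tr}(R_vR_{v'})&\le-\log\det(1-R_vR_{v'})\\&=\operatorname{tr}\log(1+A)+\operatorname{tr}\log(1+B)-\operatorname{tr}\log(1+A+B)=o(N).\end{aligned}$$
Since $\operatorname{tr}(R_v^2R_{v'}^2)\le\operatorname{tr}(R_vR_{v'})$, it follows that $R_vR_{v'}\approx0$.

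Next, $R_{v+v'}\ge R_v$ implies $\operatorname{tr}(R_{v+v'}R_v)\ge\operatorname{tr}R_v^2$, and likewise for $v'$. Expanding the square gives
$$\operatorname{tr}(R_{v+v'}-R_v-R_{v'})^2\le\operatorname{tr}R_{v+v'}^2-\operatorname{tr}R_v^2-\operatorname{tr}R_{v'}^2+2\operatorname{tr}(R_vR_{v'}).$$
The right side is $o(N)$ by (4) with $F=\psi^2$. Hence $R_{v+v'}\approx R_v+R_{v'}$.

*Step 3: mixed moments.* We show that for all integers $a,b\ge1$,
$$\frac1N\operatorname{tr}\big[\psi(C/t)^a\psi(S/t)^b\big]\to\iint\psi(y)^a\,\psi(w(x)y)^b\,m(dy)\,\nu(dx). \tag{5}$$

Fix $\delta>0$. Cut the range of $w$ into finitely many intervals of length at most $\delta$, at levels that $w$ takes with $\nu$-probability zero. This gives a partition of $\mathcal X$ with $\nu$-a.e. continuous indicators $\chi_i$, and a step function $\tilde w=\sum_i w_i\chi_i\ge0$ with $\tilde w\le w\le\tilde w+\delta$. Step 2 shows that
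$$R_1^a\approx\sum_iR_{\chi_i}^a,\qquad R_{\tilde w}^b\approx\sum_iR_{w_i\chi_i}^b .$$
In the trace of the product of these sums, the terms with different indices are $o(N)$, again by Step 2. Each remaining term is a function of the single operator $T_{\chi_i}/t$, so (4) applies. Thus $\operatorname{tr}(R_1^aR_{\tilde w}^b)/N$ converges to the right side of (5) with $\tilde w$ in place of $w$.

Since $0\le R_w-R_{\tilde w}\le1$,
$$\limsup_N\|R_w-R_{\tilde w}\|_N^2\le\lim_N\frac1N\operatorname{tr}(R_w-R_{\tilde w})\le\delta^\gamma\int\psi\,dm .$$
Moreover $\|R_w^b-R_{\tilde w}^b\|_N\le b\|R_w-R_{\tilde w}\|_N$. Letting $\delta\downarrow0$, we find that $\operatorname{tr}(R_1^aR_w^b)/N$ converges to the right side of (5).

Finally, $C-T_1$ has rank at most one and $S-T_w$ has rank at most two. By the resolvent identity the same holds for $\psi(C/t)-R_1$ and $\psi(S/t)-R_w$, and these have norm at most one. So both are $\approx0$, and (5) follows.

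*Step 4: from eigenvalues to indices.* Let $L_N$ put mass $\langle e_j,e_k^*\rangle^2/N$ at $(\lambda_j/t,\lambda_k^*/t)$. Let $L$ be the image of $\nu\times m$ under $(x,y)\mapsto(y,w(x)y)$. Multiply both measures by $\psi(y)\psi(y')$ and map them to $[0,1]^2$ by $(\psi,\psi)$. By (5) all moments of the resulting finite measures converge, so these measures converge weakly. Hence $L_N\to L$ vaguely on $(0,\infty)^2$.

The map $(y,y')\mapsto(y^{-\gamma},\Gamma y'^{-\gamma})$ sends $L$ to $M$. By (3) and the rank bounds above,
$$\lambda_j\sim(c_0/j)^{1/\gamma},\qquad\lambda_k^*\sim(c_0\Gamma/k)^{1/\gamma}. \tag{6}$$
So the map sends $(\lambda_j/t,\lambda_k^*/t)$ to $(\alpha_jj/N,\beta_kk/N)$, where $\alpha_j\to1$ and $\beta_k\to1$ do not depend on $N$. By uniform continuity, $\int G\,dM_N\to\int G\,dM$ for continuous $G$ with compact support in $(0,\infty)^2$.

The overlaps sum to one over each index, and both marginals of $M$ are Lebesgue measure. Hence a strip of width $\delta$ along either axis has mass at most $\delta$ under $M_N$ and under $M$. The portmanteau theorem completes the proof. □

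### 4.2 Subspaces, reconstruction errors and scores

Let $\Pi_N$ and $\Pi_N^*$ be the projections onto the first $N$ classical and spherical components. The reconstruction error of a projection $\Pi$ is
$$\mathcal E(\Pi)=\mathbb E\|(1-\Pi)(\Phi-\mathbb E\Phi)\|^2=\operatorname{tr}[C(1-\Pi)].$$

**Theorem 5** *Under the assumptions of Theorem 4,*
$$\frac1N\operatorname{tr}(\Pi_N\Pi_N^*)\to\int\min(1,z)\,d\nu,\qquad\frac{\mathcal E(\Pi_N^*)}{\mathcal E(\Pi_N)}\to\int z^{1-1/\gamma}d\nu . \tag{7}$$
*Unless $r$ is $\nu$-a.e. constant, the first limit is smaller than one and the second is larger than one. If $\nu(z=1)=0$, then for every nonnegative sequence $\ell_N=o(N)$,*
$$\frac1N\sum_{k\le N}\ \sum_{|j-k|\le\ell_N}\langle e_j,e_k^*\rangle^2\to0,\qquad\frac1N\sum_{k\le N}\operatorname{corr}\big(e_k(X),e_k^*(X)\big)^2\to0. \tag{8}$$

**Proof**

The first limit in (7) is $M((0,1]^2)$. For the first limit in (8), apply Theorem 4 to a narrow band around the diagonal. The diagonal itself is $M$-null when $\nu(z=1)=0$.

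By (2) we have $\mathbb Ef^2\le\mathbb E(rg)^2$ and $\mathbb E(fg)=\mathbb E(rg^2)\ge r_-\mathbb Eg^2$. With Cauchy–Schwarz this gives
$$r_-^2S\le C\le r_+^2S. \tag{9}$$
Therefore
$$\operatorname{corr}\big(e_k(X),e_k^*(X)\big)^2=\frac{\lambda_k\langle e_k,e_k^*\rangle^2}{\langle Ce_k^*,e_k^*\rangle}\le\frac{r_+^2}{r_-^2}\langle e_k,e_k^*\rangle^2,$$
which proves the second limit in (8).

For the reconstruction errors, keep $t=(c_0/N)^{1/\gamma}$. By (6), $\mathcal E(\Pi_N)\sim Nt\,\gamma/(1-\gamma)$. In the sum
$$\mathcal E(\Pi_N^*)=\sum_j\sum_{k>N}\lambda_j\langle e_j,e_k^*\rangle^2,$$
the terms with $j>N/\delta$ or $k>N/\delta$ contribute $O(\delta^{1/\gamma-1}Nt)$, by (6) and (9). For each $j$ the inner sum equals $\|(1-\Pi_N^*)C^{1/2}e_j\|^2$. By (9) this is at most $r_+^2\lambda_{N+1}^*=O(t)$. So the terms with $j<\delta N$ contribute $O(\delta Nt)$.

On the remaining range $\lambda_j/t\sim(j/N)^{-1/\gamma}$ uniformly. Applying Theorem 4 and letting $\delta\downarrow0$, we obtain
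$$\frac{\mathcal E(\Pi_N^*)}{Nt}\to\int\!\!\int_{z(x)}^\infty\xi^{-1/\gamma}d\xi\,\nu(dx)=\frac\gamma{1-\gamma}\int z^{1-1/\gamma}d\nu .$$
The strict inequalities follow from $\int z\,d\nu=1$ and Jensen's inequality. □

The bias thus persists when many components are retained. The fraction of the principal subspace that is missed tends to the total variation distance between $\nu$ and $z\nu$. By (8), the disagreement cannot be explained by exchanges between components with neighboring eigenvalues.

## 5 Examples

### 5.1 Matérn kernel

Let $K(x,y)=\kappa(\|x-y\|)$ on $\mathbb R^d$, with $\kappa(0)=1$ and Fourier transform proportional to $(1+\sigma^2\|\omega\|^2)^{-s}$, where $s>d/2$. The function $\kappa$ is strictly decreasing. The choice $s=(d+1)/2$ gives the Laplace kernel. Put $\gamma=d/(2s)$.

We use the following case of the theorem of Widom (1963). There is a constant $c_K>0$ such that, for every bounded, compactly supported and a.e. continuous $V\ge0$, the integral operator with kernel $V(x)^{1/2}K(x,y)V(y)^{1/2}$ has $t^{-\gamma}(c_K\int V^\gamma dx+o(1))$ eigenvalues above $t$ as $t\downarrow0$. Its nonzero eigenvalues are those of $\int V\,\Phi\otimes\Phi\,dx$.

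**Proposition 1** *Let $P$ have a bounded, a.e. continuous density $p(x)=O(\|x\|^{-\beta})$ with $\beta>d+2s$. Then the Weyl law holds with $\nu(dx)\propto p(x)^\gamma dx$. If moreover $p$ is a non-increasing function of $|x_1|$ when the other coordinates are fixed, then all level sets of $r$ are Lebesgue null.*

**Proof**

Widom's theorem applies to the restriction of $vp$ to a finite union of unit lattice cubes. It remains to control the other cubes $B$.

Let $p_B=\sup_Bvp$ and $b_B=p_B^{\gamma/(1+\gamma)}$. The decay condition gives $\sum_B b_B<\infty$, so we may arrange that the sum over the omitted cubes is at most $\delta$. By Widom's theorem and translation invariance, the operator belonging to $B$ has at most $c\,(p_B/(tb_B))^\gamma=c\,b_Bt^{-\gamma}$ eigenvalues above $tb_B$, with $c$ independent of $B$ and $t$. By the min-max principle the omitted part has at most $c\,\delta t^{-\gamma}$ eigenvalues above $\delta t$. If $T'$ denotes the retained part, then
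$$n(t,T')\le n(t,T_v)\le n((1-\delta)t,T')+c\,\delta t^{-\gamma}.$$
Letting the retained cubes exhaust $\mathbb R^d$ and $\delta\downarrow0$ proves (3).

For the second statement, let $h$ minimize $J$ over the closed convex cone of functions in $\mathcal H$ that are non-increasing functions of $|x_1|$. The proof of Lemma 1 shows that $\|h\|<1$. Put $r_h=\|\Phi-h\|$. Since $r_h^2=1-2h+\|h\|^2$, the integrable function $q=p/r_h$ is a non-increasing function of $|x_1|$.

Consider the Weiszfeld update $h'=\int q\Phi\,dx/\int q\,dx$, which is even in $x_1$. Take $x=(a,x')$ and $y=(b,x')$ with $0\le a<b$. Let $\bar\zeta$ denote the reflection of $\zeta$ in the hyperplane $\zeta_1=(a+b)/2$. Then $h'(x)-h'(y)$ is a positive multiple of
$$\int_{\zeta_1<(a+b)/2}\big(K(x,\zeta)-K(y,\zeta)\big)\big(q(\zeta)-q(\bar\zeta)\big)\,d\zeta .$$
The first factor is positive and the second is nonnegative. The second does not vanish a.e., because a nonzero integrable function cannot be symmetric about two parallel hyperplanes. So $h'$ is strictly decreasing in $|x_1|$, and it lies in the cone.

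The function $k\mapsto\frac12\mathbb E[\|\Phi-k\|^2/r_h+r_h]$ majorizes $J$, agrees with $J$ at $h$, and has $h'$ as its unique minimizer. The minimality of $h$ therefore forces $h'=h$. This is the equation characterizing the spatial median, so $h=\theta$. Hence $r$ is strictly increasing in $|x_1|$, and Fubini's theorem finishes the proof. □

After a shift and a rotation, every nondegenerate normal distribution satisfies both conditions. For normal data and any Matérn kernel, Theorem 2(a) then excludes common subspaces, and all conclusions of Theorem 5 hold, including (8). Linear Spherical PCA is exactly Fisher consistent for the same data.

### 5.2 Brownian kernel

The limits in (7) can be computed explicitly for $K(x,y)=\min(x,y)$ and the uniform distribution on $[0,1]$. Identify $\Phi(x)$ with the indicator of $[0,x]$ in $L^2[0,1]$, which shows that $K$ is characteristic. The classical Sturm–Liouville asymptotics $t^{1/2}n(t,T_v)\to\pi^{-1}\int\sqrt v\,dx$ give $\gamma=1/2$ and $\nu=P$.

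Let $\alpha=1/24+1/\sqrt{360}$ and $Z=(\alpha+1/24)^{-1/2}$. Parametrize $[0,1]$ by $s\in[-1,1]$ through $dx=\frac12Z^2(\alpha+s^2/8)\,ds$. We claim that
$$\theta=(1-s)/2,\qquad r=Z(\alpha+s^2/8).$$
For these candidates, $\|\Phi(x)-\theta\|^2$ and $r^2$ both have derivative $s$ with respect to $x$. At $x=0$ their values are $Z^2(\alpha/3+1/60)$ and $Z^2(\alpha+1/8)^2$, which agree by the choice of $\alpha$. Finally $\int_x^1dy/r(y)=Z(1-s)/2$ and $\mathbb E(1/r)=Z$, so (1) holds. This proves the claim.

It follows that $z=(\alpha+1/24)/(\alpha+s^2/8)$, and the two limits in (7) are
$$1-\frac{Z^2}{36\sqrt3}\approx0.882,\qquad1+\frac{Z^4}{720}\approx1.075 .$$
On uniform data, sphering therefore loses about 12% of a large principal subspace and adds about 7.5% to the reconstruction error. Since $z=1$ at only two points, (8) holds as well.

### 5.3 RBF kernel with a large bandwidth

The RBF kernel does not obey a Weyl law with $\gamma>0$ at normal data. For large $\sigma$ its leading components approach those of linear PCA, so one might expect its bias to disappear. The nonlinear components show otherwise.

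Let $d=1$ and $P=N(0,1)$. By symmetry $\theta$ is even, and the odd functions form an invariant subspace for $C$ and $S$. Number the odd components of each method by $k=0,1,2,\dots$ in decreasing order of eigenvalue.

**Proposition 2** *As $\sigma\to\infty$, the squared correlation between the $k$th odd classical score and the $k$th odd spherical score tends to $(2k+1)/(4k+1)$.*

**Proof**

Let $\epsilon=\sqrt2/\sigma\le1$, and let $c$ denote positive constants. The odd part of $\Phi(x)$ has squared norm $(1-e^{-2\epsilon^2x^2})/2$, so $\epsilon/r(x)\le c(1+1/|x|)$. Since $\|\Phi''\|=\sqrt3\epsilon^2$, the even part is within $\epsilon^2x^2$ of $\Phi(0)$. Also $1/\mathbb E(1/r)\le\mathbb Er\le J(\Phi(0))\le\epsilon$. Substituting these bounds in (1) gives $\|\theta-\Phi(0)\|=O(\epsilon^2)$. Hence $r(x)/\epsilon\to|x|$.

The odd subspace has the orthonormal basis $\epsilon^{2i+1}b_i$, $i\ge0$, where
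$$b_i(x)=x^{2i+1}e^{-\epsilon^2x^2/2}/\sqrt{(2i+1)!}\,.$$
The classical odd scores are the eigenfunctions in $L^2(P)$ of $\sum_i\epsilon^{4i}a_i\otimes a_i$ with $a_i=b_i$. The sphered scores $g$ of the spherical odd components are the eigenfunctions of the same sum with $a_i=(\epsilon/r)b_i$. In both cases $\|a_i\|_{L^2(P)}\le c\,2^i$. By dominated convergence, $a_i$ tends in $L^2(P)$ to a multiple of $x^{2i+1}$ in the first case and of $\operatorname{sign}(x)x^{2i}$ in the second.

We now use the standard flat limit argument (see Barthelmé and Usevich, 2021). The terms with $i\le k$ form an operator of rank $k+1$ whose smallest nonzero eigenvalue is at least $c\,\epsilon^{4k}$. The remainder has norm $O(\epsilon^{4k+4})$. So the span of the first $k+1$ eigenfunctions converges to the span of the limits of $a_0,\dots,a_k$. Let $H_n$ be the monic Hermite polynomials. With a suitable sign, the $k$th eigenfunction then converges to a multiple of $H_{2k+1}$ in the first case and of $\operatorname{sign}(x)H_{2k}$ in the second.

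In the second case the eigenvalue equation gives $g=\sum_ic_ia_i$ with $|c_i|\le c\,2^i\epsilon^{4(i-k)}$. The terms with $i>k$ are negligible, and $c_0,\dots,c_k$ converge by linear independence of the limits. The spherical score is proportional to $(r/\epsilon)g=\sum_ic_ib_i$. It therefore converges in $L^2(P)$ to a nonzero multiple of
$$xH_{2k}=H_{2k+1}+2kH_{2k-1}.$$
The result follows from orthogonality and $\mathbb EH_n^2=n!$. □

The linear component ($k=0$) is recovered in the limit. For the cubic component the two methods return $x^3-3x$ and $x^3-x$, with squared correlation $3/5$. Consecutive odd eigenvalues differ here by a factor of order $\sigma^4$, so the effect is not caused by near ties.

### 5.4 Quadratic kernel

Polynomial kernels are not characteristic, so Section 3 does not apply to them. They can nevertheless show a large bias already in the first component.

**Proposition 3** *Let $K(x,y)=(x^ty)^2$ on $\mathbb R^d$ with $d\ge8$, and let $P=N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1+\delta,1,\dots,1)$. As $\delta\downarrow0$, the squared correlation between the first classical and the first spherical score tends to $1/d$.*

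**Proof**

Identify $\Phi(x)$ with $xx^t$ in the space of symmetric matrices, which has dimension $D=d(d+1)/2$. Then $C(A)=2\Sigma A\Sigma$. For $\delta>0$ the first classical component is therefore $x_1^2$.

The feature vectors are not collinear, so $\theta$ is unique and continuous in $\delta$. By dominated convergence $S$ is continuous in $\delta$ too. It suffices to show that at $\delta=0$ the largest eigenvalue of $S$ is simple with eigenvector $I_d$, because then $\operatorname{corr}(X_1^2,\|X\|^2)^2=1/d$ gives the result.

At $\delta=0$, rotation invariance gives $\theta=(b/d)I_d$ for some $b$. It also shows that $S$ has an eigenvalue $q$ on $I_d$ and is scalar on the traceless matrices. Since $\operatorname{tr}S=1$, we must prove that $q>1/D$.

Let $W=\|X\|^2\sim\chi_d^2$ and $y=1-b/W$. The sphered score of $I_d/\sqrt d$ is $g=y/\sqrt{y^2+d-1}$, and $q=\mathbb Eg^2$. Differentiation gives
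$$W\frac{dg}{dW}=\frac{(1-g^2)^{3/2}}{\sqrt{d-1}}-g+g^3 .$$
Integration by parts and Cauchy–Schwarz give
$$2\,\mathbb E[W\,dg/dW]=\mathbb E[(W-d)g]\le\sqrt{2dq}.$$
Using $\mathbb Eg=0$, $g^3\ge-g^2$ and $(1-g^2)^{3/2}\ge1-3g^2/2$, we obtain
$$\sqrt{dq/2}\ \ge\ \frac{1-3q/2}{\sqrt{d-1}}-q .$$
Suppose that $q\le1/D$. Since $(d-1)^{-1/2}-(d+1)^{-1/2}\ge d^{-3/2}$, the last inequality implies
$$\frac{d+1}{\sqrt d}\le2+\frac3{\sqrt{d-1}} .$$
This fails at $d=8$. The left side increases with $d$ and the right side decreases, so it fails for all $d\ge8$. □

In this example the leading classical eigenvalues are close together, so little variance is lost. The interpretation changes, however: one method points to the first coordinate and the other to the distance from the origin. For the linear kernel the first components coincide for every $\delta>0$.

## 6 Conclusion

The Fisher consistency of Spherical PCA does not carry over to characteristic kernels. For the RBF kernel and any density, no classical component is a spherical component. On a connected support, no nontrivial reweighting preserves one either. Under a Weyl law the discrepancy has an exact asymptotic description in terms of the distance to the spatial median.

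These results do not affect the ability of Spherical KPCA to flag gross outliers. They do show that a difference between the robust and the classical fit is not by itself evidence of contamination, and that the spherical components should be read as parameters in their own right. For the RBF kernel at a fixed bandwidth we have proved that each component is biased, but we have not bounded that bias from below. We also have no general classification for kernels of finite rank.
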